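# The Optimal Collapse Time of Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model that uses the exact empirical score collapses onto its training set, at a time which Biroli, Bonnaire, De Bortoli and Mézard expressed through the entropy of the noised data. We determine how far any learning procedure can postpone this failure. Let $N(u)$ be the entropy power of the data at noise variance $u$, in large dimension $d$ and with $n=e^{\alpha d}$ samples. The empirical score generalizes while $n^{2/d}$ exceeds the slope $N(u)/u$ of the chord. We prove that the optimal threshold is the slope $N'(u)$ of the tangent. Above it, a single estimator recovers the noised distribution in total variation, with no assumption of smoothness, convexity or low dimension. Below it, every estimator fails on some distribution with the same entropy curve. The same exponent gives the number of bits that a model needs. We also find the minimax test loss below the threshold.

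## Introduction

Biroli, Bonnaire, De Bortoli and Mézard [1] found that the backward dynamics driven by the exact empirical score ends in a glass transition. It takes place when the Gaussian lumps around the training points no longer fill the typical set of the noised data. The collapse time is thus determined by one function, the entropy $s(t)$ per coordinate. Their paper ends by asking how much regularization can improve on this, and how the answer depends on the sample size, the dimension and the capacity of the model.

Later work has mostly studied particular learners. The collapse criterion has been extended to kernel estimators [2], to data on manifolds [3], and to Bayesian denoisers with restricted inputs [4]. Its positive half is an instance of soft covering in information theory [5, 6]. Other works explain how specific models avoid memorization through limited training time or size [7–9]. Results about all learners concern rates in fixed dimension [10, 11]. High-dimensional guarantees are known for structured families, such as Gaussian mixtures [12]. We know of no earlier result giving the optimal sample exponent for distributions constrained only by their entropy.

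Here we find this exponent, for every possible entropy curve. It is obtained from the criterion of [1] by one substitution: the variance of the noise is replaced by the inverse Fisher information of the noised data. The result is the total entropy minus the entropy of a harmonic well with the same mean curvature. In the language of glasses, only the *configurational* entropy has to be paid for with samples.

We first state the results. We then study hierarchical Gaussian mixtures, which are the hardest distributions to learn, and explain why no other distribution is harder. Complete proofs are in the SI Appendix.

## Main Results and Setting

The data are $n$ independent samples from a law $P_0$ on $\mathbb R^d$, with $\mathbb E|a|^2=O(d)$ for $a\sim P_0$. We let $d\to\infty$ with $(\log n)/d\to\alpha>0$. The forward process has marginals
$$x_t=e^{-t}a+\sqrt{\Delta_t}\,z,\qquad \Delta_t=1-e^{-2t},$$
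where $z$ is standard Gaussian. The density of $x_t$ is $P_t$.

We say that the data have *entropy curve* $s$ if, for every $t>0$,
$$-\frac1d\log P_t(x_t)\to s(t)\quad\text{in probability}.$$
This is the self-averaging on which the volume argument of [1] rests. Theorem 3 removes it.

Introduce the noise variance and the entropy power
$$u=e^{2t}-1,\qquad N(u)=\frac{e^{2s(t)+2t}}{2\pi e}.$$
The function $N$ is concave [13], and its slope decreases to $1$. The empirical score collapses when $\alpha$ falls below
$$\alpha_C(t)=s(t)-\frac12\log(2\pi e\Delta_t)=\frac12\log\frac{N(u)}{u}.\qquad\textbf{Empirical score}\tag{1}$$
We show that the threshold for the best learner is
$$\Sigma(t)=s(t)-\frac12\log\frac{2\pi e}{1+s'(t)}=\frac12\log N'(u).\qquad\textbf{Optimal learner}\tag{2}$$

An *estimator* is any rule, possibly randomized, that turns the $n$ clean samples into a density. We write TV for total variation distance and KL for relative entropy.

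**Theorem 1 (optimal collapse criterion).** *Let $s$ be an entropy curve that is differentiable at $t$.*

*(a) There is an estimator $\hat P_t$, depending only on $n,d,t$, such that if $\alpha>\Sigma(t)$, then $\mathbb E\,\mathrm{TV}(\hat P_t,P_t)\to0$ for all data with curve $s$.*

*(b) Let $\alpha<\Sigma(t)$. For every estimator $\hat P$, even one that knows $s$, there are data with curve $s$ for which*
$$\mathbb E\,\mathrm{TV}(\hat P,P_t)\to1,\qquad \liminf\frac1d\,\mathbb E\,\mathrm{KL}(P_t\|\hat P)>0 .$$

*(c) If $\beta>\Sigma(t)$, there is a family of at most $\exp(e^{\beta d})$ densities whose TV distance to $P_t$ tends to zero for all data with curve $s$. If $\beta<\Sigma(t)$, there is no such family.*

The optimal collapse time is therefore $t_*=\inf\{t:\Sigma(t)<\alpha\}$. Part (c) says that the required model size, in bits, has the same exponent as the required sample size.

Part (a) also controls the whole backward trajectory down to time $t$, because its law is determined by $P_t$ and the forward kernel. When $\Sigma(t)<\alpha<\alpha_C(t)$, the lumps around the training points carry a vanishing part of $P_t$, and hence of $\hat P_t$. The estimator then generates new points, while the empirical score has already collapsed.

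The gain has a simple expression. Let $\mathcal L(t)=\lim d^{-1}\mathbb E|z-\mathbb E[z|x_t]|^2$ be the optimal noise-prediction loss per coordinate. Lemma 1 gives $\mathcal L=1-uN'/N$, so
$$\Sigma(t)=\alpha_C(t)+\tfrac12\log\big(1-\mathcal L(t)\big).$$
To exponential accuracy, optimal regularization multiplies the sample size by $(1-\mathcal L)^{d/2}$.

The next result describes times below $t_*$. For a point $w$ where $N$ is differentiable, let $T_w(u)=N(w)+N'(w)(u-w)$ be the tangent line. Put
$$N_\alpha(u)=\inf\{T_w(u):N'(w)<e^{2\alpha}\},\qquad N_{\alpha+}=\lim_{\alpha'\downarrow\alpha}N_{\alpha'}.$$
Define the minimax excess test loss by
$$\mathcal R(\alpha,t)=\inf_{\hat P}\ \sup_{\text{data with curve }s}\ \limsup_{d\to\infty}\frac1d\,\mathbb E\,\mathrm{KL}(P_t\|\hat P).$$

**Theorem 2 (learning curve).** *For every entropy curve and all $\alpha,t>0$,*
$$\frac12\log\frac{N_{\alpha+}(u)}{N(u)}\le\mathcal R(\alpha,t)\le\frac12\log\frac{N_\alpha(u)}{N(u)}.$$
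*For each $t$, the two sides are equal for all but countably many $\alpha$.*

As the noise decreases, the best model follows the curve $N$ until its slope reaches $n^{2/d}$. It then leaves the curve along the tangent.

Without self-averaging, the criterion applies to each trajectory separately. Along a forward trajectory, set $\mathsf N_t=e^{2t}P_t(x_t)^{-2/d}/(2\pi e)$.

**Theorem 3 (arbitrary distributions).** *Fix $M$, times $0<t_0<t$, and $0\le\beta<\alpha$. Uniformly over all laws with $\mathbb E|a|^2\le Md$, the estimator of Theorem 1(a) satisfies*
$$\mathbb E\,\mathrm{TV}(\hat P_t,P_t)\le3\,\mathbb P\!\left(\frac{\mathsf N_t-\mathsf N_{t_0}}{e^{2t}-e^{2t_0}}>e^{2\beta}\right)+o(1).$$

## Analysis of Gaussian mixtures

**Two clusters.** The solvable model of [1] has two clusters of variance $\sigma^2$, and $N(u)=\sigma^2+u$. Equation (1) gives their collapse time
$$t_C=\tfrac12\log\Big(1+\frac{\sigma^2}{n^{2/d}-1}\Big).$$
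Equation (2) gives $\Sigma=0$. So every distribution with this entropy curve, Gaussian or not, can be learned at every positive time for any $\alpha>0$.

**Many clusters.** A mixture of $e^{Rd}$ well-separated clusters of variance $v$ has $N(u)=e^{2R}(v+u)$. Here $\Sigma=R$, so the threshold is one sample per cluster. The criterion (1) also charges for the volume inside each cluster.

**Hierarchical clusters.** Take $0=R_0\le R_1\le\dots\le R_L$ and $v_0\ge v_1\ge\dots\ge v_L\ge0$. Build a tree with its root at the origin. Each node at level $l-1$ has $\lceil e^{(R_l-R_{l-1})d}\rceil$ children, displaced from it by independent $\mathcal N(0,(v_{l-1}-v_l)I)$ vectors. A data point is a uniform leaf plus $\mathcal N(0,v_LI)$ noise.

This construction is a version of Derrida's generalized random energy model [17] and of Cover's superposition codes [18]. Denoising transitions of such codes were studied in [19].

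**Proposition 1.** *The hierarchical mixture has entropy power $\min_{0\le l\le L}e^{2R_l}(v_l+u)$.*

A concave function is the infimum of its tangents, so hierarchical mixtures reproduce every entropy curve as $L\to\infty$. With $e^{\alpha d}$ samples, a learner sees almost none of the nodes at a level with $R_l>\alpha$. At best it can use the tree truncated before that level, and this gives the lower bounds in Theorems 1 and 2.

## Generalization to arbitrary distributions

It remains to show that nothing is harder than a hierarchical mixture.

**Proposition 2.** *There is a fixed way of describing densities by binary strings with the following property. If the data have curve $s$, differentiable at $t$, then for every $\beta>\Sigma(t)$ the density $P_t$ is within $o(1)$ in TV of a density described by at most $e^{\beta d}$ bits.*

Theorem 1(a) follows by selecting among the short descriptions.

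The quantity $\Sigma$ is the deficit in Stam's inequality [14, 15]. Eldan, Lehec and Shenfeld [16] related small deficits of this kind to approximation by Gaussian mixtures in transport distance. Here the deficit is extensive, and we need accuracy in total variation. In general $P_t$ is far from every mixture of Gaussians of variance $1/(1+s')$, so wider lumps alone do not suffice. The proof alternates two operations.

**Splitting.** Rotate the pair formed by a noisy data point and an independent Gaussian through a small angle. Then condition the first output on the second. This is a step of Eldan's stochastic localization [20]. It writes a slightly noisier version of the distribution as a mixture of simpler ones. If the Gaussian has the same Fisher information as the data, the exponent of the number of components equals the decrease in $\Sigma$, to first order. After many steps the components are nearly Gaussian, and (1) and (2) nearly agree for them.

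**Sharpening.** Each splitting adds a little noise, which must be removed. The noisier density determines a domain $\Omega$ that carries the sharper density $p$. The function $\sqrt p$ is close to the bottom of the Dirichlet spectrum of $\Omega$. We prove that, to exponential accuracy, a domain has no more low eigenvalues than a disjoint union of balls with the same volume and lowest eigenvalue. That number is about $e^{\Sigma d}$, so this many coefficients specify $\sqrt p$.

The count uses the heat trace, as do the count of metastable states in [21] and the bound for graphs in [22]. The costs of splitting multiply, and their exponents telescope. The costs of sharpening only add, so the small losses in the eigenvalue count do not accumulate.

## Discussion

The entropy curve that locates the collapse of the empirical score also determines the best guarantee available to any learner. Regularization can always remove the vibrational part of the cost. In the worst case it can remove nothing more.

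The lower bound is a worst case among distributions with a given curve. Particular distributions, such as product measures, are much easier. A method that beats (2) must therefore use structure that the entropy curve does not record.

The upper bound is statistical. Our estimator searches an enormous family, and we make no claim about efficient algorithms or trained networks. Whether (2) can be reached in time polynomial in $n$ is open. We also do not treat $\alpha=\Sigma(t)$, or the threshold exactly at a kink of $s$.

---

# Supplementary Information (SI) Appendix

## A. Entropy curves

We work with $y_u=e^tx_t$, which changes neither TV nor KL. Let $G_u$ be the density of $\mathcal N(0,uI)$.

A *source* is a sequence of random probability measures $\nu$ on $\mathbb R^d$, indexed by infinitely many $d$, with $\mathbb E\int|a|^2d\nu\le Md$ for some $M$. Given $\nu$, draw $a\sim\nu$ and an independent standard Brownian motion $B$. Set
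$$y_u=a+B_u,\qquad p_u=\nu*G_u,\qquad F_u=\nabla\log p_u.$$
All probabilities include the randomness of $\nu$.

The source has *curve* $H$ if $-d^{-1}\log p_u(y_u)\to H(u)$ in probability for all $u>0$. Thus $H(u)=s(t)+t$ and $N=e^{2H}/(2\pi e)$. Where $H$ is differentiable, put
$$J=2H'(u),\qquad \Sigma=H(u)+\tfrac12\log\frac{J}{2\pi e}=\tfrac12\log N'(u).$$

We use four classical facts, in which $h$ denotes differential entropy.

- *De Bruijn's identity* [14]: $\partial_uh(p_u)=\frac12\int|F_u|^2p_u$.
- *Costa's inequality* [13]: $e^{2h(p_u)/d}$ is concave in $u$.
- *Stam's inequality* [14, 15]: if $\psi\in H^1(\mathbb R^d)$ and $\|\psi\|_2=1$, then $h(\psi^2)\ge\frac d2\log\big(\pi ed/(2\|\nabla\psi\|_2^2)\big)$.
- *Yatracos selection* [23]: given $m\ge2$ densities $q_i$ and $n$ samples from any density $p$, one can select a candidate $\hat q$ with
$$\mathbb E\,\mathrm{TV}(\hat q,p)\le3\min_i\mathrm{TV}(q_i,p)+C\sqrt{(\log m)/n}.\tag{3}$$

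We also use the density $g=\sum_{k\ge1}2^{-k}G_{2^k}$. Keeping a term with $2^k$ comparable to $1+|y|^2/d$ gives
$$-d^{-1}\log g(y)\le C+C\log(1+|y|^2/d).\tag{4}$$

**Lemma 1.** *Suppose $-d^{-1}\log p_u(y_u)$ converges in probability to a constant for a dense set of $u$. Then:*

*(a) The source has a curve $H$, and the convergence holds in $L^1$.*

*(b) $N$ is concave and $u\le N(u)\le M+u$. In particular, its slope decreases to $1$.*

*(c) If $H$ is differentiable at $u$, then $0<J\le1/u$, and in $L^2$,*
$$\frac{|F_u(y_u)|^2}{d}\to J,\qquad\frac{\operatorname{div}F_u(y_u)}d\to-J,\qquad\frac1d\frac{\Delta\sqrt{p_u}}{\sqrt{p_u}}(y_u)\to-\frac J4.\tag{5}$$

*Proof.* With $z=B_u/\sqrt u$, differentiating the convolution gives
$$F_u(y_u)=-\frac{\mathbb E[z\mid\nu,y_u]}{\sqrt u},\qquad\frac{\Delta p_u}{p_u}(y_u)=\frac{\mathbb E[|z|^2-d\mid\nu,y_u]}{u}.\tag{6}$$
So $J_d(u):=\mathbb E|F_u(y_u)|^2/d\le1/u$, and all moments of $|F_u(y_u)|^2/d$ are bounded.

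The time reversal of $y$ has drift $F$ [24]. Itô's formula and the heat equation give, for $u<u'$,
$$\log p_u(y_u)-\log p_{u'}(y_{u'})=\frac12\int_u^{u'}|F_w(y_w)|^2dw+\mathcal M,\tag{7}$$
where the martingale term satisfies $\mathbb E\mathcal M^2\le d\log(u'/u)$.

(a) After division by $d$, the left side of (7) has $L^1$ norm at most $\frac12\log(u'/u)+o(1)$. Convergence therefore extends from the dense set to every $u$. Uniform integrability follows from (4), the bound $p_u\le(2\pi u)^{-d/2}$, and $\mathbb P(\log(g/p_u)(y_u)>x)\le e^{-x}$.

(b) By (a), $h(p_u)/d\to H(u)$ in $L^1$. Pass to the limit in Costa's inequality and in the Gaussian lower and upper bounds on entropy.

(c) Derivatives of converging concave functions converge wherever the limit is differentiable. Hence $J_d(u)\to J$, and $J=N'/N>0$.

The process $F_w(y_w)$ is a reverse martingale, so
$$\mathbb E|F_u(y_u)-F_w(y_w)|^2=d\,(J_d(u)-J_d(w))\qquad(w>u).$$
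Thus $|F_u(y_u)|^2/d$ differs from its average over $[u,u']$ by at most $2\sqrt{J_d(u)(J_d(u)-J_d(u'))}$ in $L^1$. By (7), this average tends in probability to $2(H(u')-H(u))/(u'-u)$.

Let $d\to\infty$, and then let $u'\downarrow u$ through points of differentiability. This proves the first limit in (5) in probability, and the moment bounds give it in $L^2$. By (6), $\Delta p_u/p_u$ has $L^2$ norm $O(\sqrt d)$. The other two limits now follow from
$$\operatorname{div}F=\frac{\Delta p}p-|F|^2,\qquad\frac{\Delta\sqrt p}{\sqrt p}=\frac{\Delta p}{2p}-\frac{|F|^2}4.\qquad\square$$

## B. Hierarchical mixtures: the lower bounds

### B.1 Proof of Proposition 1

Level $l$ has $n_l=e^{R_ld+O(1)}$ nodes. Let $q_l$ be the uniform mixture of Gaussians of variance $v_l+u$ centered at these nodes. It is the density of $y_u$ given the first $l$ levels, and $q_L=p_u$. Write $T_k=e^{2R_k}(v_k+u)$. We prove that for every $l$, in probability,
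$$-\frac1d\log q_l(y_u)\to\frac12\log\Big(2\pi e\min_{k\le l}T_k\Big).\tag{8}$$

Let $c_k$ be the position of the level-$k$ ancestor of the sample, and put $g_k=G_{v_k+u}(y_u-c_k)/n_k$. Since $y_u-c_k\sim\mathcal N(0,(v_k+u)I)$, we have $-d^{-1}\log g_k\to\frac12\log(2\pi eT_k)$.

For $k\le l$, we have $q_k(y_u)\ge g_k$ and $\mathbb E[(q_k/q_l)(y_u)]=1$. By Markov's inequality, $q_l(y_u)\ge g_k/d$ with probability tending to one.

For the reverse bound, condition on $y_u$ and on the ancestors and their positions. Consider the level-$l$ nodes whose last common ancestor with the sample is at level $k$. They form a fraction at most $1/n_k$ of the level, and each has law $\mathcal N(c_k,(v_k-v_l)I)$. So the conditional mean of $q_l(y_u)$ is at most $\sum_{k\le l}g_k$. Markov's inequality completes (8). $\square$

### B.2 Proof of Theorem 1(b) and the lower bound in Theorem 2

Fix a curve $N$, an estimator $\hat p$, and $\alpha'>\alpha$.

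Each tangent can be written $T_w(u)=e^{2R_w}(v_w+u)$. By Lemma 1(b), $R_w\ge0$ and $0\le v_w\le M$. As $w$ decreases, the slope of the tangent increases and its intercept decreases. So $R_w$ increases and $v_w$ decreases.

Take the first $L$ terms of a dense sequence of points of differentiability, and sort them in decreasing order. Build the tree from their tangents, with $(R_0,v_0)=(0,M)$. Let $l$ be the last level with $R_l<\alpha'$. Then
$$\min_{k\le l}T_k\ge N_{\alpha'}(u).$$
For $k\ge1$ this is the definition of $N_{\alpha'}$. For $k=0$, let $w\to\infty$ in $T_w(u)\le N'(w)(M+u)$.

Let $y_u$ be a fresh test point. We claim that $\hat p(y_u)\le d\,q_l(y_u)$ with probability tending to one. If $l=L$, this is Markov's inequality. Otherwise, let $E$ be the event that the level-$(l+1)$ ancestor of the test point is an ancestor of no training point. Then $\mathbb P(E^c)\le n/n_{l+1}\to0$.

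Condition on the first $l$ levels, the training points and their paths, and the randomness of the estimator. The edges leading into and below an unvisited node of level $l+1$ are still independent Gaussians. So the law of $y_u$ restricted to $E$ has density at most $q_l$. Hence $\mathbb E[1_E(\hat p/q_l)(y_u)]\le1$, which proves the claim.

Now let $L\to\infty$ slowly with $d$. By (8), a diagonal choice gives a source with entropy power $N$ at $u$ and at every rational point. For this source, with probability tending to one,
$$\frac1d\log\frac{p_u}{\hat p}(y_u)\ge\frac12\log\frac{N_{\alpha'}(u)}{N(u)}-o(1).\tag{9}$$
By Markov's inequality and a further diagonal choice, we can fix one tree for each $d$ so that these conclusions persist and the second moment is at most $2Md$. By Lemma 1(a), the resulting deterministic data have the prescribed curve.

The negative part of $\log(p_u/\hat p)(y_u)$ has expectation at most one. So (9) gives $\mathcal R\ge\frac12\log(N_{\alpha'}(u)/N(u))$. Letting $\alpha'\downarrow\alpha$ proves the lower bound in Theorem 2.

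If $\alpha<\Sigma$, choose $\alpha'<\Sigma$. Tangents lie above $N$, so for small $r>0$,
$$N_{\alpha'}(u)\ge N(u+r)-e^{2\alpha'}r>N(u).$$
The right side of (9) is then bounded away from zero, which gives both assertions of Theorem 1(b). $\square$

## C. Counting low eigenvalues

**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, with Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $-\Delta$. For $0<\epsilon\le1$,*
$$\#\{i:\lambda_i\le(1+\epsilon)\lambda_1\}\le|\Omega|\Big(\frac{2\lambda_1}{\pi ed}\Big)^{d/2}e^{2\sqrt\epsilon\,d}.$$

*Proof.* Put $D=\log|\Omega|+\frac d2\log\frac{2\lambda_1}{\pi ed}$. For $\theta>0$, define
$$Z=\sum_ie^{-2\theta\lambda_i},\qquad\bar\lambda=\frac1Z\sum_i\lambda_ie^{-2\theta\lambda_i},\qquad\Phi(\theta)=\log Z+2\theta\lambda_1.$$
The function $\Phi$ is convex, and $\Phi'=-2(\bar\lambda-\lambda_1)$.

Let $k\ge0$ be the Dirichlet heat kernel at time $\theta$. Let $(X,Y)$ have density $k^2/Z$, with common marginal $m$ and mutual information $I$. Since $\iint|\nabla_yk|^2=Z\bar\lambda$, Stam's inequality and Jensen's inequality give
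$$h(Y|X)\ge\frac d2\log\frac{\pi ed}{2\bar\lambda}.$$
Also $h(Y)\le\log|\Omega|$. Therefore $I\le D+\frac d2\log(\bar\lambda/\lambda_1)$.

Because $k$ is nonnegative, Jensen's inequality also gives
$$e^{-I/2}\le\frac1{\sqrt Z}\iint k(x,y)\sqrt{m(x)m(y)}\,dx\,dy\le\frac{e^{-\theta\lambda_1}}{\sqrt Z}.$$
The last step uses the operator norm of the heat semigroup. Combining the two bounds,
$$\Phi(\theta)\le D+\frac d2\log(\bar\lambda/\lambda_1).\tag{10}$$

Comparison with the free heat kernel gives $Z\le|\Omega|(8\pi\theta)^{-d/2}$. At $\theta_0=d/(4\lambda_1)$, this reads $\Phi(\theta_0)\le D+d\log(e/2)$.

Take $\theta=(1+\epsilon^{-1/2})\theta_0$. If $\Phi(\theta)>D$, convexity gives
$$\bar\lambda-\lambda_1\le\frac{\Phi(\theta_0)-\Phi(\theta)}{2(\theta-\theta_0)}\le2\log(e/2)\sqrt\epsilon\,\lambda_1\le\sqrt\epsilon\,\lambda_1.$$
By (10), in all cases $\Phi(\theta)\le D+\sqrt\epsilon\,d/2$. The number of eigenvalues in question is at most $\exp(\Phi(\theta)+2\theta\epsilon\lambda_1)$, and $2\theta\epsilon\lambda_1\le\sqrt\epsilon\,d$. $\square$

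## D. Describing densities

### D.1 The rules

Fix $d$. Given rationals $\tau,\kappa>0$ and $b$, call a Borel set $A$ *admissible* if $|A|\le e^{bd}$ and there is a Borel vector field $\xi$ such that
$$|\xi|\le\sqrt d\ \text{ everywhere},\qquad-\operatorname{div}(G_\tau*\xi)\ge\kappa d\ \text{ on }A.\tag{11}$$
The empty set is admissible. Densities are described recursively by four rules.

1. Take an isotropic Gaussian with rational mean and variance.
2. Take a finite mixture of described densities, with rational weights.
3. Dilate a described density by a rational factor, or convolve it with $G_r$ for a rational $r$.
4. Start from a described density $q$ and rationals $\tau,\kappa,b$ and $0<\zeta\le\frac12$. Choose an admissible $A$ that maximizes $q(A)$ to within $1/d$. Let $\phi_i$ be an ordered orthonormal Dirichlet eigenbasis of
$$\Omega=\{G_\tau*1_A>1-\zeta\}.$$
For a finite nonzero rational vector $(c_i)$, take the density $(\sum c_i\phi_i)^2/\sum c_i^2$.

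In rule 4, the choices of $A$ and of the basis are fixed in advance for each of the countably many inputs. The set $\Omega$ is open. It is bounded because $G_\tau*1_A$ vanishes at infinity, and $|\Omega|\le2e^{bd}$. The rule is void if $\Omega$ is empty.

Encode the rules and their parameters by self-delimiting binary strings. Let $\mathcal D(m)$ be the set of densities described by at most $m$ bits, so $|\mathcal D(m)|\le2^{m+1}$. For a sequence of random densities, define
$$\mathcal K(p)=\inf\big\{\beta>0:\ \mathbb E\,\mathrm{dist}_{\rm TV}\big(p,\mathcal D(e^{\beta d})\big)\to0\big\}.$$
Proposition 2 says that $\mathcal K(p_u)\le\Sigma$.

For the densities $p_u$ of a source, $\mathcal K$ is unchanged by a fixed real dilation and is not increased by Gaussian convolution. Indeed, both operations contract TV. Rounding their parameters to precision $d^{-2}$ costs $o(1)$, as one sees by comparing the Gaussians conditionally on $a$.

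### D.2 Mixing

The next lemma is soft covering [5, 6].

**Lemma 3.** *Let $p'$ be a random density, let $p=\mathbb E[p'\mid\mathcal G]$ for a sigma-field $\mathcal G$, and draw $Y\sim p'$. If $d^{-1}\log(p'/p)(Y)\to i$ in probability, then $\mathcal K(p)\le i+\mathcal K(p')$.*

*Proof.* Average $m=\lceil e^{(i+2\epsilon)d}\rceil$ copies of $p'$, independent given $\mathcal G$. The part of $p'$ where $p'>e^{(i+\epsilon)d}p$ has expected mass $o(1)$. The remaining part has pointwise conditional variance at most $e^{(i+\epsilon)d}p^2$. So the expected $L^1$ distance from the average to $p$ is at most $o(1)+e^{-\epsilon d/2}$. Replace each copy by its description and apply rule 2. $\square$

Taking $p'=G_u(\cdot-a)$, for which $\mathcal K(p')=0$, recovers the empirical exponent (1):
$$\mathcal K(p_u)\le H(u)-\tfrac12\log(2\pi eu).\tag{12}$$

### D.3 Sharpening

Write $H'_+$ for the right derivative.

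**Lemma 4.** *Let a source have a curve $H$ that is differentiable at $u$. Let $\tau>0$ be rational and $0<\delta\le\frac18$. If $2H'_+(u+3\tau)\ge(1-\delta)J$, then*
$$\mathcal K(p_u)\le\max\big\{\mathcal K(p_{u+\tau}),\ \Sigma+\tau J+5\sqrt\delta\big\}.$$

*Proof.* By concavity, there is a rational $b$ with $H(u+\tau)<b<H(u)+\tau J$. Choose rationals $\kappa<\sqrt{(1-\delta)J}$ and $\zeta$ such that
$$\kappa':=(1-\zeta)\kappa-\zeta/\sqrt\tau\ \ge\ \sqrt{(1-2\delta)J}.$$
Fix $\beta>\mathcal K(p_{u+\tau})$. Let $q$ be a nearest element of $\mathcal D(e^{\beta d})$ to $p_{u+\tau}$. We apply rule 4 to $q$.

*Step 1: some admissible set carries $p_{u+\tau}$.* Choose $w\in(u+2\tau,u+3\tau)$ where $H$ is differentiable. Then $J_w=2H'(w)>\kappa^2$. Let $\xi_0$ be the projection of $F_w/\sqrt{J_w}$ onto the ball of radius $\sqrt d$, and put $\xi=G_{w-u-2\tau}*\xi_0$. Then
$$\operatorname{div}(G_\tau*\xi)(y_{u+\tau})=\frac{\mathbb E[\xi_0(y_w)\cdot(y_w-y_{u+\tau})\mid\nu,y_{u+\tau}]}{w-u-\tau}.$$
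By (5), replacing $\xi_0$ by $F_w/\sqrt{J_w}$ changes this by $o(d)$ in $L^1$. After the replacement, Gaussian integration by parts and (5) turn the expression into
$$J_w^{-1/2}\,\mathbb E[\operatorname{div}F_w(y_w)\mid\nu,y_{u+\tau}]=-d\sqrt{J_w}+o(d),$$
again in $L^1$. So the set
$$\{p_{u+\tau}\ge e^{-bd}\}\cap\{-\operatorname{div}(G_\tau*\xi)\ge\kappa d\}$$
is admissible, and its expected $p_{u+\tau}$-mass tends to one.

Since $q$ is close to $p_{u+\tau}$ in TV, the set $A$ chosen by rule 4 also has expected $p_{u+\tau}$-mass tending to one. Equivalently, $f=G_\tau*1_A$ satisfies $\mathbb Ef(y_u)\to1$.

*Step 2: the lowest eigenvalue of $\Omega$ is large.* Let $\xi$ now be a field satisfying (11) for $A$, and put $U=G_{2\tau}*\xi$. We have $|\operatorname{div}(G_\tau*\xi)|\le d/\sqrt\tau$ everywhere. Averaging once more with $G_\tau$ gives $-\operatorname{div}U\ge\kappa'd$ on $\Omega$. Also $|U|\le\sqrt d$. For $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|_2=1$,
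$$\kappa'd\le-\int\phi^2\operatorname{div}U=2\int\phi\,U\cdot\nabla\phi\le2\sqrt d\,\|\nabla\phi\|_2.$$
Hence $\lambda_1\ge(1-2\delta)Jd/4$.

*Step 3: $\psi=\sqrt{p_u}$ is close to the low eigenspace.* Let $\chi=\eta\circ f$, where $\eta$ is a fixed smooth function with values in $[0,1]$, equal to $0$ below $1-\zeta/2$ and to $1$ above $1-\zeta/4$. Then $\chi\psi\in C_c^\infty(\Omega)$, and Step 1 gives $\|\chi\psi-\psi\|_2\to0$ in probability.

Differentiating the Gaussian kernel gives $|\nabla f|\le\tau^{-1/2}$ and $|\Delta f|\le\sqrt{2d}/\tau$. So
$$\Delta(\chi\psi)-\chi\Delta\psi=(\Delta\chi+\nabla\chi\cdot F_u)\psi$$
has $L^2$ norm $O(\sqrt d)$. By (5), in probability,
$$\|(\Delta+Jd/4)(\chi\psi)\|_2=o(d).$$
The component of $\chi\psi$ on eigenvalues above $(1+\delta)Jd/4$ therefore tends to zero in $L^2$.

*Step 4: counting.* Suppose there are eigenvalues at most $(1+\delta)Jd/4$. By Step 2, they are at most $(1+4\delta)\lambda_1$. Lemma 2 bounds their number by
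$$2e^{bd}\Big(\frac{(1+\delta)J}{2\pi e}\Big)^{d/2}e^{4\sqrt\delta\,d}\le2e^{(\Sigma+\tau J+5\sqrt\delta)d}.$$
Round the corresponding coefficients of $\chi\psi$, using $O(d)$ bits each, with total $L^2$ error at most $1/d$. For unit vectors, $\mathrm{TV}(\phi^2,\psi^2)\le\|\phi-\psi\|_2$. So rule 4 gives a density at distance $o(1)$ from $p_u$. Its description consists of that of $q$, the parameters, and these coefficients. $\square$

## E. Proof of Proposition 2

Dilating the data by $\sqrt J$ changes neither $\Sigma$ nor $\mathcal K$. We may therefore assume $J=1$. Write $Y=y_u$.

### E.1 The conditioned sources

Let $Z$ be an independent standard Gaussian. For $0<\rho\le1$ and $\bar\rho=\sqrt{1-\rho^2}$, set
$$Y^\rho=\rho Y+\bar\rho Z,\qquad\ell^\rho=\bar\rho Y-\rho Z.$$
Let $p^\rho$ be the conditional density of $Y^\rho$ given $\ell^\rho$. In particular, $p^1=p_u$.

Given $(a,\ell^\rho)$, the vector $Y^\rho$ is an isotropic Gaussian of variance $u_\rho$, where
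$$1/u_\rho=\rho^2/u+\bar\rho^2.\tag{13}$$
So $p^\rho=\nu^\rho*G_{u_\rho}$, where $\nu^\rho$ is the law of $\mathbb E[Y^\rho\mid a,\ell^\rho]$ given $\ell^\rho$. This is a source. For $\rho<1$, we claim that it has the curve
$$H^\rho(u_\rho+r)=H\Big(u+\frac{\rho^2r}{1+\bar\rho^2r}\Big)+\frac12\log(1+\bar\rho^2r)+C_\rho,\qquad r>-u_\rho,\tag{14}$$
with $C_\rho$ independent of $r$.

To see this, pair $\ell^\rho$ with a sample from $\nu^\rho*G_{u_\rho+r}$, and undo the rotation. Given $a$, the resulting pair is Gaussian with mean $(a,0)$ and covariance
$$\begin{pmatrix}u+\rho^2r&\rho\bar\rho r\\ \rho\bar\rho r&1+\bar\rho^2r\end{pmatrix}\otimes I.$$
Subtract from the first component its regression on the second. This map has Jacobian one. The two components become independent, with densities $p_{u+\rho^2r/(1+\bar\rho^2r)}$ and $G_{1+\bar\rho^2r}$. Finally, divide by the density of $\ell^\rho$, whose entropy exponent is $H(u+\rho^2/\bar\rho^2)+\log\bar\rho$. This proves (14).

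It follows that $H^\rho$ is differentiable at $u_\rho$, with
$$2(H^\rho)'(u_\rho)=1,\qquad2(H^\rho)'_+(u_\rho+r)\ge\frac{2H'_+(u+r)}{(1+r)^2}\quad(r\ge0).\tag{15}$$
Both statements also hold for $\rho=1$.

### E.2 The recursion

Fix a small rational $\tau>0$. Put
$$\rho_j=(1+\tau)^{-j/2},\qquad p^{(j)}=p^{\rho_j},\qquad\Sigma_j=H^{\rho_j}(u_{\rho_j})-\tfrac12\log(2\pi e).$$
By (15), $\Sigma_j$ is the quantity $\Sigma$ for the $j$-th source, and $\Sigma_0=\Sigma$. With a fresh standard Gaussian $Z'$, form
$$Y'=\frac{Y^{\rho_j}+\sqrt\tau Z'}{\sqrt{1+\tau}},\qquad\ell'=\frac{\sqrt\tau\,Y^{\rho_j}-Z'}{\sqrt{1+\tau}}.$$

Given $\ell^{\rho_j}$, the density of $Y'$ is a dilation of $p^{(j)}*G_\tau$. Given $(\ell^{\rho_j},\ell')$, it is a copy of the random density $p^{(j+1)}$. Indeed, $(Y',\ell',\ell^{\rho_j})$ is an orthogonal transformation of $(Y,Z,Z')$, and $Y'=\rho_{j+1}Y+\bar\rho_{j+1}\tilde Z$ for a unit combination $\tilde Z$ of $Z$ and $Z'$. Knowing $(\ell^{\rho_j},\ell')$ therefore amounts to knowing $\bar\rho_{j+1}Y-\rho_{j+1}\tilde Z$, together with a Gaussian independent of $(Y,\tilde Z)$.

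The normalized logarithm of the ratio of these two conditional densities, evaluated at $Y'$, converges to
$$i_j=H^{\rho_j}(u_{\rho_j}+\tau)-\tfrac12\log(1+\tau)-H^{\rho_{j+1}}(u_{\rho_{j+1}}).$$
By concavity and (15),
$$i_j\le\Sigma_j-\Sigma_{j+1}+\tfrac12\big(\tau-\log(1+\tau)\big)\le\Sigma_j-\Sigma_{j+1}+\tau^2/4.$$
Lemma 3 gives
$$\mathcal K(p^{(j)}*G_\tau)\le\mathcal K(p^{(j+1)})+\Sigma_j-\Sigma_{j+1}+\tau^2/4.\tag{16}$$

Set $\delta=1-2H'_+(u+3\tau)/(1+3\tau)^2$. This is positive. It tends to zero with $\tau$, because $H$ is concave and differentiable at $u$. By (15), Lemma 4 applies to every $p^{(j)}$ with this same $\delta$.

Write $e_j=\mathcal K(p^{(j)})-\Sigma_j$. Lemma 4 and (16) give
$$e_j\le\max\{e_{j+1}+\tau^2/4,\ \tau+5\sqrt\delta\}.$$
Stop at $L=\lceil\tau^{-3/2}\rceil$. By (12) and (13),
$$e_L\le\tfrac12\log(1/u_{\rho_L})\le\frac{(1+\tau)^{-L}}{2u}.$$
Therefore
$$\mathcal K(p_u)-\Sigma=e_0\le\max\Big\{\frac{(1+\tau)^{-L}}{2u},\ \tau+5\sqrt\delta\Big\}+\frac{L\tau^2}4.$$
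The left side does not depend on $\tau$, and the right side tends to zero with $\tau$. $\square$

## F. The upper bounds in the main theorems

### F.1 Theorem 1(a) and (c)

Add independent noise of variance $u$ to each training point. This gives $n$ samples from $p_u$. Apply (3) to the family $\mathcal D(n/d)$. The resulting estimator satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,p_u)\le3\,\mathrm{dist}_{\rm TV}(p_u,\mathcal D(n/d))+O(d^{-1/2}).\tag{17}$$
Proposition 2 now proves (a). It also proves the first half of (c), with the family $\mathcal D(e^{\beta d})$.

Suppose a family as in (c) existed for some $\beta<\Sigma$. Then (3) would give a consistent estimator for any positive $\alpha\in(\beta,\Sigma)$, contradicting (b). A negative $\beta$ allows only one density, which is impossible because translations preserve the curve. $\square$

### F.2 Theorem 2

Fix a point of differentiability $w$ with $N'(w)<e^{2\alpha}$. It suffices to construct an estimator with
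$$\limsup d^{-1}\,\mathbb E[-\log\hat p(y_u)]\le\tfrac12\log(2\pi eT_w(u)).\tag{18}$$

We use the following observation. If $q$ estimates $p_v$ consistently in TV, then $(q/p_v)(y_v)\to1$ in probability. By (4), the density $\bar q=(q+g)/2$ then satisfies
$$\mathbb E[-\log\bar q(y_v)]\le dH(v)+o(d).\tag{19}$$

If $w\le u$, estimate $p_w$ by Theorem 1(a), add the remaining noise, and apply (19). Since $N(u)\le T_w(u)$, this proves (18).

Now let $w>u$. Choose a point of differentiability $w'<w$ close enough that $N'(w')<e^{2\alpha}$. Estimate $p_{w'}$, and convolve the estimate with $G_{w-w'}$ to obtain $q$. Since $\|\nabla G_{w-w'}\|_1=O(\sqrt d)$,
$$\mathbb E\|q-p_w\|_1\to0,\qquad\mathbb E\|\nabla q-\nabla p_w\|_1=o(\sqrt d).$$
Hence $|\nabla\log q-F_w|(y_w)=o(\sqrt d)$ in probability. Put $J=2H'(w)$, and let $\xi$ be the projection of $\nabla\log q$ onto the ball of radius $\sqrt{Jd}$. By (5), $\mathbb E|\xi(y_w)-F_w(y_w)|^2=o(d)$.

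Set $r=w-u$ and $v=r(1-rJ)$, which is positive since $J\le1/w$. Define
$$\hat p(y)=\int\bar q(y')\,G_v\big(y-y'-r\xi(y')\big)\,dy'.$$
Since $\mathbb E[y_u-y_w\mid y_w]=rF_w(y_w)$, we have
$$\mathbb E|y_u-y_w-r\xi(y_w)|^2=vd+o(d).$$
Jensen's inequality and (19) give
$$\begin{aligned}\mathbb E[-\log\hat p(y_u)]&\le\mathbb E\big[-\log\bar q(y_w)-\log G_v(y_u-y_w-r\xi(y_w))+\log G_r(y_w-y_u)\big]\\&\le dH(w)+\frac d2\log(1-rJ)+o(d).\end{aligned}$$
This is (18), because $N(w)(1-rJ)=T_w(u)$.

Finally, $N_\alpha(u)$ is monotone in $\alpha$, so it has at most countably many discontinuities. $\square$

### F.3 Theorem 3

Let $u_0<u$ be the noise variances at $t_0<t$. It suffices to prove the bound along some subsequence of an arbitrary sequence of laws. We decompose each law into self-averaging pieces.

Fix a dense sequence $(w_i)$ in $(0,\infty)$ containing $u_0$ and $u$. Put
$$h_i(a)=-d^{-1}\mathbb E[\log p_{w_i}(y_{w_i})\mid a].$$
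For each $i$, these variables are tight. The Gaussian Poincaré inequality and (6) give
$$\mathbb E\,|d^{-1}\log p_{w_i}(y_{w_i})+h_i(a)|^2\le1/d.$$

Clip $h_1,\dots,h_k$ to $[-k,k]$ and round them to multiples of $1/k$. Let $k\to\infty$ so slowly that the rounded values define a partition with at most $d$ cells. Let $c$ be the cell containing $a$, and let $p^c_w$ be the density of $y_w$ given $c$. Then
$$\mathbb E\,|\log(p_w^c/p_w)(y_w)|\le I(c;y_w)+2\le\log d+2.$$
So, for each $i$, both $-d^{-1}\log p^c_{w_i}(y_{w_i})$ and $-d^{-1}\log p_{w_i}(y_{w_i})$ are within $o(1)$ of the rounded value of $h_i$, in probability.

Consider the following countably many functions of the cell:

- the rounded values of the $h_i$;
- the conditional means of the absolute errors just described, truncated at one;
- the conditional second moment $\mathbb E[|a|^2\mid c]/d$.

They are jointly tight. By Prokhorov's and Skorokhod's theorems, we may pass to a subsequence and couple the cells across dimensions so that all of them converge almost surely. By Lemma 1(a), almost every sequence of cells then defines a deterministic source with some entropy power $N^c$.

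Call such a sequence *good* if $N^c(u)-N^c(u_0)\le e^{2\beta}(u-u_0)$. By the portmanteau theorem, the probability of not being good is at most the lower limit of the probability in Theorem 3.

For a good sequence, some point of differentiability $w\in(u_0,u)$ has $(N^c)'(w)\le e^{2\beta}$. Proposition 2 gives $\mathcal K(p^c_u)\le\mathcal K(p^c_w)\le\beta$.

Fix $\beta'\in(\beta,\alpha)$. Approximate each of the at most $d$ densities $p_u^c$ by a nearest element of $\mathcal D(e^{\beta'd})$, and mix these with rounded weights. For large $d$, the mixture lies in $\mathcal D(n/d)$. By bounded convergence, its distance to $p_u$ is at most the probability of not being good, plus $o(1)$. Equation (17) completes the proof. $\square$
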